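# On Hidden Functions of Deep Additive Networks: Stability, Minimax Rates, and Architecture Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep additive network, also called a Kolmogorov–Arnold network, builds a regression function from sums and compositions of unknown univariate functions. Horowitz and Mammen (2007) showed that its output can be estimated at the one-dimensional nonparametric rate. They obtained that rate for the univariate functions themselves when there is one hidden node, and the deep case remained open. We settle it for generic networks of any depth and width and every Hölder smoothness $s\ge2$. Up to symmetries, and away from the ends of their ranges, the $L^2$ error of all hidden functions is at most a constant times the $L^2$ prediction error. Least squares therefore recovers them at the rate $n^{-s/(2s+1)}$, which is minimax optimal. This holds on an open dense set of networks, and almost surely after an arbitrarily small random perturbation of any network. The architecture must satisfy two graph conditions, and both are necessary. An unknown architecture can also be recovered from the data.

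## 1 Introduction

Component estimation in a compositional regression model seeks the functions inside the model from noisy observations of its output. Compositional structure is known to reduce the cost of prediction (Stone, 1985; Horowitz & Mammen, 2007; Schmidt-Hieber, 2020). Kolmogorov–Arnold networks (KANs) are also meant to be interpreted: their fitted univariate functions are plotted and matched to formulas (Liu et al., 2025). That use needs the fitted functions to be close to the true ones, which a prediction bound does not ensure. Appendix B discusses further related work.

For the model $\Phi(\sum_i g_i(x_i))$, Horowitz & Mammen (2007) estimate $\Phi$ and every $g_i$ at the optimal one-dimensional rate. For their deep model, they establish that rate for the regression function only. Recent results for KANs with one hidden layer give uniqueness from exact data (Fronzi, 2026). A second hidden node already creates an obstruction. The function
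$$(x_1\cos\theta+x_2\sin\theta)^2+(x_1\sin\theta-x_2\cos\theta)^2$$
does not depend on $\theta$, although its hidden nodes do. Some networks must therefore be excluded. So we ask: *outside an exceptional set, can every function in a deep additive network be estimated as fast as a single univariate regression function?*

Uniqueness is not enough for this. If recovering the hidden functions were as unstable as differentiating the output, their rate would be slower than the prediction rate. We need an inverse bound that loses no derivatives and that also covers fits far from the true parameters. We first prove it for networks whose functions are nowhere much smoother than required. Each hidden node of such a network marks the output with a singularity in its own direction. The bound then persists on a neighborhood of the network.

**Contributions.** ① We prove a Lipschitz inverse bound from the output to all hidden functions, for generic networks on every *reduced* architecture. These include all layered KANs with input and hidden widths at least two. The bound fails on every other architecture. ② We show that least squares attains the minimax rate for the hidden functions, with an exponent independent of depth, width, and input dimension. ③ We show that the true architecture is the unique smallest one fitting the output, and that a penalized fit selects it.

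## 2 Problem Setup and Recovery Targets

**Observations.** Let $Q=[0,1]^d$ with $d\ge2$. We observe $n$ independent pairs satisfying $Y_i=F_g(X_i)+\xi_i$. The density of $X_i$ on $Q$ is bounded above and away from zero. The errors are standard Gaussian and independent of the inputs.

**Architecture.** An architecture $G$ is a finite directed acyclic graph without multiple edges. It has edge set $E$, inputs $1,\dots,d$, hidden nodes $H$, and a childless output $o$. The inputs are exactly the nodes without parents, and every hidden node has a child. Write $\mathrm{pa}$ and $\mathrm{ch}$ for parents and children, and $V$ for the set of non-output nodes. Nodes are ordered topologically, with inputs first.

A *network* $g$ assigns a function $g_{jk}:\mathbb R\to\mathbb R$ to each edge $j\to k$. It computes
$$t_i(x)=x_i\quad(i\le d),\qquad t_k=\sum_{j\in\mathrm{pa}(k)}g_{jk}(t_j),\qquad F_g=t_o. \tag{1}$$

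**Definition 2.1 (Reduced architecture).** $G$ is *reduced* if

1. every hidden node has at least two parents; and
2. no node has among its parents both a hidden node $m$ and all the parents of $m$.

The second condition is automatic in layered graphs, including the trees with shared inputs of Horowitz & Mammen (2007).

**Smoothness.** Fix a real $s\ge2$. The class $C^s$ consists of functions with bounded derivatives up to order $q=\lceil s\rceil-1$ whose $q$th derivative is Hölder of exponent $s-q$. All networks have edges in $C^s$. Let $\|g\|_s$ be the largest edge norm, and let $\mathcal B_M=\{g:\|g\|_s\le M\}$ for $M>0$. We give $\mathcal B_M$ the topology of locally uniform convergence. It is compact, and convergence in it implies convergence in $C^1_{\rm loc}$.

**Symmetries.** Choose $\lambda_k\ne0$ at hidden nodes and $\lambda_k=1$ elsewhere. Choose edge constants $\kappa_{jk}$, put $\tau_k=\sum_{j\in\mathrm{pa}(k)}\kappa_{jk}$, and require $\tau_o=0$. Define $\gamma g$ by
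$$(\gamma g)_{jk}(\lambda_jt+\tau_j)=\lambda_kg_{jk}(t)+\kappa_{jk}. \tag{2}$$
This replaces $t_k$ by $\lambda_kt_k+\tau_k$ and preserves $F_g$. These maps form a Lie group $\Gamma_0$. Together with the automorphisms of $G$ that fix the inputs and output, they generate a group $\Gamma$.

**Recovery target.** A *window* for $g$ is a family $I=(I_j)_{j\in V}$ of compact intervals, with $I_j$ in the interior of $t_j(Q)$. Put
$$\|u\|_I^2=\sum_{jk\in E}\int_{I_j}u_{jk}(t)^2\,dt.$$
Fix $0<\delta<1/2$, and let $I^\delta_j(g)=[\min_Qt_j+\delta,\ \max_Qt_j-\delta]$, which may be empty. Our loss is
$$D_\delta(\hat g,g)=\inf_{\gamma\in\Gamma}\|\gamma\hat g-g\|_{I^\delta(g)}.$$

**Fitting objective.** The least-squares estimator $\hat g$ is a measurable minimizer over $\mathcal B_M$ of
$$\mathcal L_n(\tilde g)=\frac1n\sum_{i=1}^n\big(Y_i-F_{\tilde g}(X_i)\big)^2.$$

## 3 The stability core: roughness, uniqueness, and inverse bounds

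### 3.1 Generic Networks

Let $\Delta_h\varphi(c)=\varphi(c+h)-\varphi(c)$. Call $\varphi$ *tame at $c$* if, for all sufficiently large $N$,
$$\Delta_h^N\varphi(c)=O(h^s)\quad\text{as }h\downarrow0.$$
Functions tame at $c$ form a vector space. The derivative of a $C^s$ function is only guaranteed to have differences of order $h^{s-1}$.

**Definition 3.1 (Generic network).** A network $g$ is *rough* if, for every edge $e$ and all real $c,\beta_f,c_f,\mu_f$, the function
$$y\longmapsto g_e'(c+y)+\sum_{f\ne e}\beta_f\,g_f'(c_f+\mu_fy) \tag{3}$$
is not tame at $0$. It is *generic* if it is rough and the set
$$\Omega=\{x\in(0,1)^d:\nabla t_j(x)\ne0\text{ for all }j\in V\}$$
is connected.

**Proposition 3.2 (Almost every perturbation is generic).** Let
$$W_e(t)=\sum_{r\ge0}(r+1)^{-2}2^{-rs}\big(\xi_{e,r}\cos 2^rt+\xi'_{e,r}\sin2^rt\big),$$
with independent coefficients uniform on $[-1,1]$. Then $\|W\|_s$ is bounded by a constant. For every network $g^\circ$ and every $\epsilon>0$, the network $g^\circ+\epsilon W$ is almost surely rough. If $G$ is reduced, it is almost surely generic.

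The proof is in Appendix C.

### 3.2 Exact Fits

**Theorem 3.3 (Minimality and uniqueness).** Let $G$ be reduced and $g$ generic. Let $\tilde g$ be a network on any architecture $\tilde G$ with the same inputs, and suppose $F_{\tilde g}=F_g$ on $Q$.

1. $|\tilde H|\ge|H|$.
2. If $|\tilde H|=|H|$, then $|\tilde E|\ge|E|$.
3. If both counts are equal, a relabeling of hidden nodes turns $\tilde G$ into $G$. After this relabeling, some $\gamma\in\Gamma_0$ satisfies $(\gamma\tilde g)_{jk}=g_{jk}$ on $t_j(Q)$ for every edge.

Near a point, a derivative of $F_g$ is a polynomial plus one ridge function in each direction $\nabla t_j$, up to a small remainder. Roughness makes each ridge visible, so $\tilde g$ must have the same directions. It also limits the additive relations among the nodes to combinations of those in (1). These two facts give the theorem. Appendix E contains the proofs for this subsection and the next.

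**Proposition 3.4 (Sharpness of the graph conditions).** Suppose $G$ is not reduced and $g$ is rough. There are a window $I$ and a network $\tilde g$ on $G$ such that $F_{\tilde g}=F_g$ on $Q$, but no $\gamma\in\Gamma$ has $\|\gamma\tilde g-g\|_I=0$.

### 3.3 Approximate Fits

**Theorem 3.5 (Lipschitz recovery of hidden functions).** Let $G$ be reduced, let $g\in\mathcal B_M$ be generic, and let $I$ be a window for $g$. There are a constant $C$ and a neighborhood $\mathcal U$ of $g$ in $\mathcal B_M$ with the following property. For every $g^0\in\mathcal U$ and every $\tilde g\in\mathcal B_M$, some $\gamma\in\Gamma$ satisfies $\|\gamma\tilde g\|_s\le C$ and
$$\|\gamma\tilde g-g^0\|_I\le C\,\|F_{\tilde g}-F_{g^0}\|_{L^2(Q)}. \tag{4}$$

The fit $\tilde g$ ranges over the whole ball. Neither $\tilde g$ nor $g^0$ needs to be rough, so the bound also covers the smooth and spline networks in $\mathcal U$.

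## 4 Beyond Exact Data: Rates and Unknown Architectures

### 4.1 When the Architecture Is Known

**Theorem 4.1 (Minimax rate for hidden functions).** Let $G$ be reduced. There is an open dense set $\mathcal S\subset\mathcal B_M$ that contains every generic network in $\mathcal B_M$ and has the following property. Each point of $\mathcal S$ has a neighborhood $\mathcal U$ on which least squares satisfies
$$\sup_{g\in\mathcal U}\mathbb E_g\,D_\delta(\hat g,g)^2\le C\,n^{-2s/(2s+1)}.$$
Conversely, for every nonempty open $\mathcal U\subset\mathcal B_M$ there is $c>0$ such that, for all large $n$ and every network-valued estimator $\check g$,
$$\sup_{g\in\mathcal U}\mathbb E_g\,D_\delta(\check g,g)^2\ge c\,n^{-2s/(2s+1)}.$$

**Example: narrow input, wide layers.** Take two inputs and any number of fully connected hidden layers, with arbitrary widths of at least two. For $s=2$, every edge of a generic network is recovered at rate $n^{-2/5}$. This is also the rate for a univariate function observed directly in noise.

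### 4.2 When the Architecture Must Be Selected

Fix an upper bound on the number of hidden nodes. List the architectures within this bound, up to relabeling of hidden nodes, as $G_1,\dots,G_L$. Order them by hidden-node count and then by edge count, breaking ties arbitrarily. Choose $\hat G=G_l$ to minimize
$$\min_{\tilde g\in\mathcal B_M(G_l)}\mathcal L_n(\tilde g)+l\,n^{-1/4}.$$

**Corollary 4.2 (Architecture recovery).** Let $G$ be a reduced architecture in the list. For $g$ in an open dense subset of $\mathcal B_M$ containing its generic networks, $\mathbb P_g(\hat G=G)\to1$. On that event, the selected fit has loss $O_P(n^{-s/(2s+1)})$.

Both results are proved in Appendix F.

## 5 Discussion and limitations

For generic networks on reduced architectures, recovering the hidden functions has the same rate as predicting the output. Depth and width affect the constants only. Exceptional networks must be excluded by the example in Section 1, and other architectures by Proposition 3.4.

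**Limitations.** The constant in (4) comes from compactness and is not explicit. It depends on the network, the window, and $M$. We give no rate at the ends of the node ranges, where level sets can shrink to points. The estimator is a global minimizer, and we do not bound its running time. Models with tied edge functions, such as ordinary multilayer perceptrons, may lie in the exceptional set.

## A Notation and Basic Identities

**Path polynomials.** For $w\in\mathbb R^E$, let $\ell_i$ be the $i$th coordinate vector at an input, and define
$$\ell_k(w)=\sum_{j\in\mathrm{pa}(k)}w_{jk}\ell_j(w),\qquad a_o=1,\qquad a_j(w)=\sum_{k\in\mathrm{ch}(j)}w_{jk}a_k(w).$$
At the *slopes* $w_{jk}(x)=g'_{jk}(t_j(x))$ we have $\nabla t_k=\ell_k$. We write $a_k(x)$ for $a_k(w(x))$. The *tail* of the edge $j\to k$ is $j$. Quantities with a common tail are collected into vectors, such as $\mathbf a_j=(a_k)_{k\in\mathrm{ch}(j)}$ and $u_j=(u_{jk})_{k\in\mathrm{ch}(j)}$.

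We use two facts.

**(P1)** For a non-input node $k$, $a_k$ is the sum of the monomials of all paths from $k$ to $o$. These polynomials are linearly independent, and $a_k$ involves only tails $\ge k$. Similarly, $\ell_k$ is nonzero and involves only tails $<k$.

**(P2)** Suppose every hidden node has at least two parents. For $i<k$ in $V$, the polynomial $\ell_i\wedge\ell_k$ is nonzero and involves only tails $<k$ other than $i$.

For (P2), use induction on $k$. The case of two inputs is clear. Otherwise $k$ has a parent $j\ne i$, and the coefficient of $w_{jk}$ is $\ell_i\wedge\ell_j\not\equiv0$. A slope with tail $i$ changes $\ell_k$ only by a multiple of $\ell_i$, so it does not occur.

**Difference of two networks.** Let $g^0,\tilde g$ be networks on $G$ with nodes $t^0,\tilde t$. Put $u=\tilde g-g^0$ and
$$\bar w_{jk}=\int_0^1\tilde g_{jk}'\big(t_j^0+\theta(\tilde t_j-t_j^0)\big)\,d\theta.$$
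Then $\tilde t_k-t_k^0=\sum_j[\bar w_{jk}(\tilde t_j-t^0_j)+u_{jk}(t_j^0)]$. Solving this recursion gives the exact identity
$$F_{\tilde g}-F_{g^0}=\sum_{j\in V}\mathbf a_j(\bar w)\cdot u_j(t_j^0). \tag{5}$$

**Pushforward densities.** Let $T$ be a $C^1$ submersion near a compact set $K$, and let $\varphi$ be continuous and supported in $K$. The pushforward of $\varphi\,dx$ under $T$ has a continuous density, denoted $T_*\varphi$.

If $T^\nu\to T$ in $C^1$ and $\varphi^\nu\to\varphi$ uniformly, with supports in $K$, then $T^\nu_*\varphi^\nu\to T_*\varphi$ uniformly. If $T\in C^s$ and $\varphi\in C^{s-1}$, then $T_*\varphi\in C^{s-1}$. To verify these statements, take a partition of unity, complete $T$ to a chart by linear functions, and change variables. For scalar $T$,
$$T_*\varphi(c)=\int_{\{T=c\}}\varphi\,|\nabla T|^{-1}\,d\mathcal H^{d-1}.$$

## B Extended related work

**Rates for compositional models.** Stone (1985) estimates the components of an additive model at the one-dimensional rate. Horowitz & Mammen (2007) add an unknown link, and prove the prediction rate for nested additive models. They use a Sobolev penalty where we use a Hölder ball. Schmidt-Hieber (2020) proves prediction rates for more general compositions. We know of no earlier component rate for networks of arbitrary depth.

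**Uniqueness from exact outputs.** Fronzi (2026) identifies analytic KANs with one hidden layer of width $m$, given $d\ge2m+2$, a rank condition, and outer functions that are not polynomials of degree at most two. The preprint arXiv:2612.38050 treats sparse nodes and fewer inputs, also in shallow networks. Their explicit hypotheses are not comparable with our genericity condition. Reading hidden units from singularities goes back to Fefferman (1994), who uses complex singularities. Rolnick & Kording (2020) use the kinks of ReLU networks. Both work with a known activation.

**Techniques.** The expansion in Lemma D.1 is an elementary pointwise form of paralinearization (Bony, 1981). Removing ridge terms by directional operators follows Diaconis & Shahshahani (1984). Lemma D.4 uses the averaging method for functional equations (Járai, 2005). The identities in Lemma D.5 are known as abelian relations in web geometry (Pereira & Pirio, 2015). Sums of the form (5) are the linear superpositions of Vitushkin & Henkin (1967), and compactness of their cross terms is familiar from Breiman & Friedman (1985). Proposition 3.2 is a prevalence statement of the kind in Hunt (1994).

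## C Proof of genericity

*Proof of Proposition 3.2.* The $r$th summand has $C^s$ norm $O((r+1)^{-2})$, which gives the norm bound. Put $g=g^\circ+\epsilon W$.

**Roughness.** Fix an integer $K$ with $2K>3|E|s$. Write $\varphi_\omega$ for the function (3), where $\omega$ collects its at most $3|E|$ parameters. If roughness fails, there are an edge $e$, integers $L,N_0$, and a parameter $\omega$ with $|\omega|_\infty\le L$ such that
$$|\Delta_h^N\varphi_\omega(0)|\le Lh^s\qquad(N_0\le N<N_0+2K,\quad 0<h\le1/L).$$
It suffices to show that this event is null for fixed $e,L,N_0$.

Take $h=2^{-r}$. The differences are Lipschitz in $\omega$, with a deterministic constant independent of $h$. On the event, all $2K$ differences are therefore $O(h^s)$ at some point of a fixed net of size $O(h^{-3|E|s})$.

Fix a point of the net. Condition on all coefficients except $\xi_{e,r+b},\xi'_{e,r+b}$ for $0\le b<K$. These contribute $\sum_b\mathrm{Re}(\zeta_b\exp(\mathrm i2^{r+b}y))$ to $\varphi_\omega(y)$. The $\zeta_b\in\mathbb C$ are independent, with densities $O((r^2h^{1-s})^2)$. Their contribution to the $N$th difference is
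$$\sum_b\mathrm{Re}(\zeta_bz_b^N),\qquad z_b=\exp(\mathrm i2^b)-1.$$
The $2K$ numbers $z_b,\bar z_b$ are distinct and nonzero because $\pi$ is irrational. By the Vandermonde determinant, the resulting real-linear map $\mathbb C^K\to\mathbb R^{2K}$ is invertible. It does not depend on $r$.

Hence all the differences are $O(h^s)$ with probability $O((r^2h)^{2K})$. The union bound over the net tends to zero as $r\to\infty$.

**Connectedness.** Let $G$ be reduced. We first show by induction that $Z_k=\{w:\ell_k(w)=0\}$ has codimension at least two for $k\in V$. It is empty for inputs. For hidden $k$, split according to the rank of $(\ell_j)_{j\in\mathrm{pa}(k)}$.

- Rank at least two imposes two independent linear conditions on the slopes into $k$.
- Rank one imposes one such condition. By (P2), it also restricts the other slopes to a set of positive codimension.
- Rank zero is covered by the induction hypothesis.

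Thus the $h$-neighborhood of $Z_k$ within a fixed ball has volume $O(h^2)$ (Wongkew, 1993).

For fixed $x$, reveal the edge functions in the order of their heads. When $g_{jk}$ is revealed, $t=t_j(x)$ is already known. The slope $w_{jk}(x)$ contains the independent summand $\epsilon(-\xi_{jk,0}\sin t+\xi'_{jk,0}\cos t)$, whose density is at most $1/\epsilon$. Hence $w(x)$ has density at most $\epsilon^{-|E|}$.

The map $w$ is bounded and Lipschitz, with deterministic constants. An $h$-net of a fixed segment therefore shows that $w$ meets $Z_k$ on that segment with probability $O(h^{-1}h^2)$. This probability is zero. Almost surely, the open set $\Omega$ contains every segment with rational endpoints in $(0,1)^d$, so it is connected. ∎

## D Consequences of roughness

Throughout this appendix, $g$ is rough. In particular, for every $j$ and $c$,
$$\beta\cdot g_j'\text{ is tame at }c\quad\Longrightarrow\quad\beta=0. \tag{6}$$
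Consequently the functions $1$ and $g'_{jk}$, $k\in\mathrm{ch}(j)$, are linearly independent on every nondegenerate interval.

### D.1 Separating directions

**Lemma D.1 (Ridge separation).** Let $z_b$ be finitely many $C^s$ functions near $x\in\mathbb R^q$. Let $f_b$ be $C^{s-1}$ near $z_b(x)$, and let $P$ be a polynomial. Suppose $P((f_b\circ z_b)_b)=0$ near $x$. For a vector $\ell\ne0$, let $S$ be the set of indices with $\nabla z_b(x)=\mu_b\ell$ for some real $\mu_b$. Then
$$y\longmapsto\sum_{b\in S}P_b\,f_b(z_b(x)+\mu_by)$$
is tame at $0$, where $P_b$ is $\partial_bP$ evaluated at the values taken at $x$.

*Proof.* Write $f_b(z_b(x)+y)=T_b(y)+r_b(y)$, where $T_b$ is the Taylor polynomial of degree $\lceil s\rceil-2$. Then $r_b(y)=O(|y|^{s-1})$, and $r_b$ has Lipschitz constant $O(h^{s-2})$ on $[-h,h]$.

The increment $z_b(x+v)-z_b(x)$ is a polynomial in $v$ up to $O(|v|^s)$. It also equals $\nabla z_b(x)\cdot v+O(|v|^2)$. Therefore
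$$f_b(z_b(x+v))=p_b(v)+r_b(\nabla z_b(x)\cdot v)+O(|v|^s)$$
for a polynomial $p_b$.

Expand $P$ around $(p_b(v))_b$. Terms quadratic in the remainders are $O(|v|^{2s-2})$, hence $O(|v|^s)$. Freezing the linear coefficients at $v=0$ also costs $O(|v|^s)$. After restoring the polynomials $T_b$, we obtain
$$\sum_bP_b\,f_b\big(z_b(x)+\nabla z_b(x)\cdot v\big)=\text{polynomial}(v)+O(|v|^s).$$

For each $b\notin S$, choose a vector $X$ with $\ell\cdot X=1$ and $\nabla z_b(x)\cdot X=0$. For any sufficiently large $N$, extend this list to $N$ vectors with $\ell\cdot X=1$. Apply the $N$ differences with steps $hX$ at $v=0$. They annihilate the polynomial and every term outside $S$. On the remaining sum they act as $\Delta_h^N$. ∎

**Lemma D.2 (Independent slopes).** Let $\zeta$ be a $C^s$ curve on an open interval. Let $P$ be a polynomial involving only slopes whose tails $j$ have $(t_j\circ\zeta)'\ne0$ everywhere. If $P(w(\zeta))\equiv0$, then $P=0$.

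*Proof.* Take a nonzero counterexample of least degree, and an edge $e$ occurring in it, with tail $j$. Apply Lemma D.1 at any point of the curve, with $q=1$ and $\ell=(t_j\circ\zeta)'$. If $\partial_eP$ were nonzero there, dividing by it would give a tame function of the form (3).

So every partial derivative of $P$ vanishes along the curve. By minimality, each is the zero polynomial. Then $P$ is constant, hence zero, a contradiction. ∎

### D.2 Geometry of the nodes

Let $R\subset\Omega$ be the open set where the gradients $\nabla t_j$, $j\in V$, are pairwise linearly independent and $a_k\ne0$ for every non-input $k$. A *leaf piece* of $j$ is a nonempty relatively open subset of a level set of $t_j$ on which $\nabla t_j\ne0$.

**Lemma D.3.** The set $\Omega$ is dense in $Q$. If every hidden node has at least two parents, then:

1. $R$ is dense in $Q$.
2. On a leaf piece of $j$, no other $t_i$, $i\in V$, is constant.
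3. On a leaf piece of $j$, the components of $\mathbf a_j$ are linearly independent functions.

*Proof.* Any ball contains a smaller ball on which each node is either constant or free of critical points. Choose a short segment there along which all nonconstant nodes have nonzero derivative. If $k\in V$ were the first constant node, $\ell_k$ would vanish on the segment. This contradicts (P1) and Lemma D.2, so $\Omega$ is dense. Lemma D.2 now shows that no nonzero polynomial in the slopes vanishes on the whole segment. Together with (P1) and (P2), this proves claim 1.

A leaf piece is a $C^s$ hypersurface. Shrink it until each node is either constant or has nowhere vanishing tangential gradient. Choose a short $C^s$ curve in it along which the nonconstant nodes have nonzero derivative.

Suppose two nodes of $V$ are constant, and let $i<k$ be the first two. Both gradients are normal to the hypersurface, so $\ell_i\wedge\ell_k=0$ along the curve. This contradicts (P2) and Lemma D.2. Thus only $j$ is constant, which proves claim 2.

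By (P1), a nontrivial combination of the components of $\mathbf a_j$ is a nonzero polynomial with tails $>j$. Lemma D.2 gives claim 3. ∎

Claim 3 has the following consequence. If $\chi\ge0$ is continuous and compactly supported in $\Omega$, then
$$(t_j)_*\big(\chi\,\mathbf a_j\mathbf a_j^\top\big)\ \text{ is positive definite at }t_j(x)\text{ whenever }\chi(x)>0. \tag{7}$$

Call concentric balls $B'\subset B$, with $\bar B\subset R$, an *adapted pair* if the following holds for every $j\in V$: points of $B'$ with equal $t_j$ can be joined by a $C^1$ path within that level set in $B$. By the implicit function theorem, arbitrarily small adapted pairs exist around every point of $R$.

### D.3 Additive relations

From here on, $G$ is reduced unless stated otherwise. Put $\mathrm{fa}(k)=\{k\}\cup\mathrm{pa}(k)$.

**Lemma D.4 (Regularity).** Let $B\subset R$ be a ball. For $j\in V$, let $\alpha_j$ be a vector of $C^{s-1}$ functions that are linearly independent on every leaf piece of $j$ in $B$. Suppose $v_j\in L^2_{\rm loc}(t_j(B))$ and $\sum_j\alpha_j\cdot v_j(t_j)=0$ almost everywhere on $B$. Then each $v_j$ has a locally $C^{s-1}$ representative.

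*Proof.* Fix $j$ and $x\in B$. Take a smooth $\chi\ge0$ compactly supported in $B$, with $\chi(x)>0$. Multiply the equation by $\chi\alpha_j$ and push forward by $t_j$. For almost every $c$,
$$\Sigma(c)v_j(c)=-\sum_{i\ne j}\int K_i(c,c')v_i(c')\,dc',$$
where $\Sigma=(t_j)_*(\chi\alpha_j\alpha_j^\top)$ and $K_i=(t_j,t_i)_*(\chi\alpha_j\alpha_i^\top)$. These densities are compactly supported and $C^{s-1}$. The matrix $\Sigma$ is invertible near $t_j(x)$, so we can solve for $v_j$ there. ∎

**Lemma D.5 (All additive relations).** Let $B\subset R$ be a ball. Suppose locally Lipschitz functions $\psi_j$ satisfy $\sum_{j\in V}\psi_j(t_j)=0$ on $B$. There are constants $b_j$, zero at the inputs, such that
$$\psi_j'=b_j-\sum_{m\in\mathrm{ch}(j)\cap H}b_m\,g_{jm}'\qquad\text{on }t_j(B). \tag{8}$$
If $b_m\ne0$, then $\psi_j$ is nonconstant for every $j\in\mathrm{fa}(m)$. In particular, if the relation involves only nodes of $\mathrm{fa}(k)$, then $b_m=0$ for all $m\ne k$.

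*Proof.* Differentiation gives $\sum_j\psi_j'(t_j)\,X\cdot\nabla t_j=0$ almost everywhere, for every vector $X$. Locally we can choose $X$ with every $X\cdot\nabla t_j$ nonzero. Lemma D.4 then shows that each $\psi_j'$ is locally $C^{s-1}$.

Define functions on $B$, in reverse topological order, by
$$b_j=\psi_j'(t_j)+\sum_{m\in\mathrm{ch}(j)\cap H}w_{jm}b_m.$$
By the chain rule, $b_i$ at an input is the $i$th partial derivative of the relation. It is therefore zero.

The differentiated relation is a polynomial in the quantities $\psi_j'(t_j)$ and $w_{jm}$. Its partial derivatives with respect to them are $X\cdot\ell_j$ and $b_m\,X\cdot\ell_j$. Apply Lemma D.1 at $x$, with $\ell=\nabla t_j(x)$ and $X\cdot\ell=1$. It shows that
$$\psi_j'+\sum_{m\in\mathrm{ch}(j)\cap H}b_m(x)\,g_{jm}'\quad\text{is tame at }t_j(x).$$

Subtract these functions for two points with equal $t_j$. By (6), $b_m$ takes the same value at both points. Hence $b_m$ is a function of $t_j$ alone, for each parent $j$ of $m$. Two parents form part of a local coordinate system, so $b_m$ is locally constant, and thus constant on $B$. This proves (8).

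The second claim follows from the linear independence of $1$ and the $g_{jm}'$. The last follows because, in a reduced graph, $\mathrm{fa}(m)\subset\mathrm{fa}(k)$ with $m$ hidden forces $m=k$. ∎

### D.4 The linearized problem

Differentiating (2) at the identity gives the *infinitesimal symmetries*
$$v_{jk}(t)=\dot\lambda_kg_{jk}(t)+\dot\kappa_{jk}-(\dot\lambda_jt+\dot\tau_j)g_{jk}'(t). \tag{9}$$
Here $\dot\lambda=0$ outside $H$, $\dot\tau_k=\sum_j\dot\kappa_{jk}$, and $\dot\tau_o=0$.

If each function in (9) vanishes on some open interval, then all the parameters vanish. Indeed, proceed in topological order. Once the parameters at the parents of $k$ vanish, we have $\dot\lambda_kg_{jk}+\dot\kappa_{jk}=0$ on an interval where $g_{jk}$ is nonconstant.

**Lemma D.6 (Kernel of the linearization).** Let $B'\subset B$ be an adapted pair. Suppose $v_j\in L^2_{\rm loc}(t_j(B))$ and $\sum_j\mathbf a_j\cdot v_j(t_j)=0$ almost everywhere on $B$. Then $v$ has the form (9) on the intervals $t_j(B')$.

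*Proof.* By Lemmas D.3 and D.4, $v$ is locally $C^{s-1}$. Put $\eta_i=0$ at the inputs and
$$\eta_k=\sum_{j\in\mathrm{pa}(k)}\big(w_{jk}\eta_j+v_{jk}(t_j)\big). \tag{10}$$
The hypothesis says that $\eta_o=0$. This is a polynomial identity in the $v_{jk}(t_j)$ and $w_{jk}$, with respective partial derivatives $a_k$ and $a_k\eta_j$. By Lemma D.1,
$$\mathbf a_j(x)\cdot\big(v_j+\eta_j(x)g_j'\big)\quad\text{is tame at }t_j(x). \tag{11}$$

Fix a hidden node $j$ and a level $c\in t_j(B)$. By Lemma D.3, there are points on this level whose vectors $\mathbf a_j$ form a basis. Applying (11) at these points gives a matrix $\Lambda$ such that $v_j+\Lambda g_j'$ is componentwise tame at $c$. For any $x\in B$ on the level, (11) and (6) then give
$$\mathbf a_j(x)^\top\big(\eta_j(x)\,\mathrm{Id}-\Lambda\big)=0.$$
Since $\mathbf a_j(x)\ne0$, the number $\eta_j(x)$ is an eigenvalue of $\Lambda$. The continuous function $\eta_j$ thus takes finitely many values on the level, and is constant along paths in it. Hence $\eta_j=\phi_j(t_j)$ on $B'$, with $\phi_j$ locally Lipschitz. Put $\phi_j=0$ outside $H$.

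Now (10) is an additive relation on $B'$ involving only nodes of $\mathrm{fa}(k)$. Lemma D.5 gives
$$\phi_k(t)=\dot\lambda_kt+\dot\tau_k,\qquad g_{jk}'\phi_j+v_{jk}=\dot\lambda_kg_{jk}+\dot\kappa_{jk},$$
with $\dot\lambda_o=\dot\tau_o=0$. Substitution in (10) gives $\dot\tau_k=\sum_j\dot\kappa_{jk}$. This is (9). ∎

## E Proofs for uniqueness and stability

### E.1 Propagating a local bound

**Lemma E.1.** Let $g$ be generic and $p\in\Omega$. Let $J$ be a window with $t_j(p)$ interior to $J_j$ for every $j$. Suppose networks on $G$ satisfy $g^\nu\to g$ and $\tilde g^\nu\to\tilde g$ in $C^1_{\rm loc}$. Put $u^\nu=\tilde g^\nu-g^\nu$, and suppose
$$\|F_{\tilde g^\nu}-F_{g^\nu}\|_{L^2(Q)}+\|u^\nu\|_J\le\rho_\nu\to0.$$
Then for every window $I$ there is $C$ such that $\|u^\nu\|_I\le C\rho_\nu$ for all large $\nu$.

*Proof.* Let $L_j$ be the largest open interval in $t_j(Q)$ containing $t_j(p)$ such that $u_j^\nu=O(\rho_\nu)$ in $L^2$ on each compact subinterval. On $\bar L_j$, the functions $\tilde g_j$ and $g_j$ agree together with their first derivatives.

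The averaged slopes $\bar w^\nu$ in (5) converge uniformly to a limit $\bar w$. At any point with $t_j\in\bar L_j$ for all $j$, induction on the nodes gives $\tilde t=t$. At such a point, $\bar w=w$.

Let $Z\subset\Omega$ be the set where at least two nodes take endpoint values of their intervals $L_j$. By Lemma D.3, $Z$ is a finite union of relatively closed sets, each nowhere dense in a $C^1$ hypersurface. Removing such a set from a connected open set leaves a connected dense subset: locally, the two sides of the hypersurface remain joined through a point outside the set. Removing the sets one at a time shows that $\Omega\setminus Z$ is connected and dense in $Q$.

The open set
$$A=\{x\in\Omega:t_j(x)\in L_j\text{ for all }j\in V\}$$
contains $p$ and avoids $Z$. Suppose it has a boundary point $x\in\Omega\setminus Z$. Exactly one node $j$ has $c=t_j(x)\in\partial L_j$. Since $x\in\Omega$, the value $c$ is interior to $t_j(Q)$.

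Choose a continuous $\chi\ge0$, positive at $x$, with small compact support in $\Omega$ on which $t_i\in L_i$ for all $i\ne j$. The pushforward densities are uniformly bounded. Hence every term of (5) with $i\ne j$ is $O(\rho_\nu)$ in $L^2(\chi\,dx)$, and so is the remaining term. In other words,
$$\int (u_j^\nu)^\top\Sigma^\nu u_j^\nu=O(\rho_\nu^2),\qquad \Sigma^\nu=(t_j^\nu)_*\big(\chi\,\mathbf a_j(\bar w^\nu)\mathbf a_j(\bar w^\nu)^\top\big).$$

The matrices $\Sigma^\nu$ are positive semidefinite and converge uniformly. We have $\bar w=w$ on $\{t_j=c\}\cap\operatorname{supp}\chi$, so the limit is positive definite at $c$ by (7). Thus $u_j^\nu=O(\rho_\nu)$ in $L^2$ on a neighborhood of $c$. This contradicts the maximality of $L_j$.

Therefore $A=\Omega\setminus Z$. By density, each $L_j$ is the whole interior of $t_j(Q)$. ∎

### E.2 Proof of Theorem 3.3

**Matching nodes.** Fix $x\in R$ and $j\in H$. Choose $X$ with $X\cdot\nabla t_j(x)=1$. The identity $X\cdot(\nabla F_g-\nabla F_{\tilde g})=0$ is polynomial in the slopes of both networks. Its partial derivative in $w_{jk}$ at $x$ is $a_k(x)$.

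Suppose no non-output node of $\tilde g$ has a nonzero gradient parallel to $\nabla t_j(x)$. Then Lemma D.1 makes $\mathbf a_j(x)\cdot g_j'$ tame at $t_j(x)$, contrary to (6). So such a node exists. Since $x\in R$, it is not an input, and different $j$ require different nodes. Hence $|\tilde H|\ge|H|$.

Suppose equality holds. The matching is then a bijection, and by continuity it is constant near a fixed $p\in R$. Relabel $\tilde G$ accordingly, and take a small adapted pair $B'\subset B$ around $p$. On $B'$ we have $\tilde t_j=\phi_j(t_j)$, where $\phi_j$ is $C^1$ with nonzero derivative. At the inputs, $\phi_j$ is the identity.

**Matching edges.** For each $k\in H$, the fitted network gives the relation
$$\phi_k(t_k)-\sum_{j\in\widetilde{\mathrm{pa}}(k)}\tilde g_{jk}(\phi_j(t_j))=0. \tag{12}$$
Let $b^{(k)}\in\mathbb R^H$ be its vector from Lemma D.5.

These vectors are linearly independent. To see this, take a nontrivial combination of the relations (12). Among the indices used, let $k$ be the last in a topological order of $\tilde G$. The component of the combination at $k$ is a nonzero multiple of $\phi_k$. By (8), however, a zero vector $b$ would make every component constant.

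Hence some permutation $\sigma$ of $H$ has $b^{(k)}_{\sigma(k)}\ne0$ for all $k$. Lemma D.5 gives
$$\mathrm{fa}(\sigma(k))\subset\widetilde{\mathrm{fa}}(k).$$

The identity $F_{\tilde g}-F_g=0$ is another additive relation. If some $j\in\mathrm{pa}(o)$ were not in $\widetilde{\mathrm{pa}}(o)$, then (8) would express $g_{jo}'$ through $1$ and the other $g_{jm}'$. This is impossible, so $\mathrm{pa}(o)\subset\widetilde{\mathrm{pa}}(o)$.

Summing cardinalities gives $|\tilde E|\ge|E|$. If the counts are equal, all these inclusions are equalities. Then $k\in\mathrm{fa}(\sigma(k))$, so $k\le\sigma(k)$ for every $k$. Thus $\sigma$ is the identity and $\tilde G=G$.

**Matching functions.** Relation (12) now involves only $\mathrm{fa}(k)$, and the output relation involves only $\mathrm{pa}(o)$. Lemma D.5 gives
$$\phi_k(t)=\lambda_kt+\tau_k,\qquad\tilde g_{jk}\circ\phi_j=\lambda_kg_{jk}+\kappa_{jk},$$
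with $\lambda_o=1$ and $\tau_o=0$. Substitution in the relations gives $\tau_k=\sum_j\kappa_{jk}$.

So some $\gamma\in\Gamma_0$ satisfies $\gamma\tilde g=g$ on the intervals $t_j(B')$. Lemma E.1, with constant sequences and $\rho_\nu=0$, extends this equality to every window. Continuity extends it to the full ranges. ∎

### E.3 Proof of Theorem 3.5

Suppose the theorem fails. Then there are $g^\nu,\tilde g^\nu\in\mathcal B_M$ with $g^\nu\to g$ such that no $\gamma$ satisfies both conclusions with $C=\nu$. Put
$$\varepsilon_\nu=\|F_{\tilde g^\nu}-F_{g^\nu}\|_{L^2(Q)}.$$
Taking $\gamma$ to be the identity shows that $\varepsilon_\nu=O(1/\nu)$.

**Step 1: alignment.** Along a subsequence, $\tilde g^\nu\to\tilde g$ with $F_{\tilde g}=F_g$. Apply the symmetry from Theorem 3.3 to the whole sequence $\tilde g^\nu$. We may then assume that $\tilde g=g$ on the node ranges.

Choose an adapted pair $B'\subset B$ and a closed ball $B''\subset B'$ of positive radius. Put $J_j=t_j(B'')$.

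By the observation after (9), the $C^1$ map $\gamma\mapsto(\gamma\tilde g)|_J$ has injective differential at the identity of $\Gamma_0$. On a small compact neighborhood of the identity, $\|\gamma\tilde g-g\|_J$ therefore vanishes only at the identity. Let $\gamma_\nu$ minimize $\|\gamma\tilde g^\nu-g^\nu\|_J$ on that neighborhood. Then $\gamma_\nu$ tends to the identity, and is an interior minimizer for large $\nu$.

Replace $\tilde g^\nu$ by $\gamma_\nu\tilde g^\nu$ and put $u^\nu=\tilde g^\nu-g^\nu$. By minimality, $u^\nu$ is orthogonal in $L^2(J)$ to every infinitesimal symmetry of $\tilde g^\nu$. The norms $\|\tilde g^\nu\|_s$ remain bounded, so our assumption gives $\|u^\nu\|_I>\nu\varepsilon_\nu$ for large $\nu$.

**Step 2: normalization.** Put $\rho_\nu=\varepsilon_\nu+\|u^\nu\|_J$, which tends to zero. Lemma E.1 gives $\nu\varepsilon_\nu<\|u^\nu\|_I\le C\rho_\nu$. Hence $\rho_\nu>0$ and $\varepsilon_\nu/\rho_\nu\to0$.

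The functions $v^\nu=u^\nu/\rho_\nu$ are bounded in $L^2$ on every window, and $\|v^\nu\|_J\to1$. By (5),
$$\sum_j\mathbf a_j(\bar w^\nu)\cdot v_j^\nu(t_j^\nu)\longrightarrow0\quad\text{in }L^2(Q). \tag{13}$$
Moreover, $\bar w^\nu\to w$ uniformly on $Q$.

**Step 3: the weak limit vanishes.** Take a window containing neighborhoods of the intervals $t_j(\bar B)$. Along a subsequence, $v^\nu$ has a weak limit $v$ on this window. Test (13) against continuous functions compactly supported in $B$. Uniform convergence of the pushforward densities gives
$$\sum_j\mathbf a_j\cdot v_j(t_j)=0\quad\text{almost everywhere on }B.$$

By Lemma D.6, $v$ is an infinitesimal symmetry of $g$ on the intervals $t_j(B')$. The orthogonality from Step 1 passes to the limit, so $v=0$ on $J$. Its parameters in (9) therefore vanish, and $v_j=0$ on all of $t_j(B')$.

**Step 4: the convergence is strong.** Choose a continuous $\chi\ge0$, compactly supported in $B'$ and positive on $B''$. Square (13) and integrate against $\chi$. This gives
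$$\sum_j\int(v_j^\nu)^\top\Sigma_j^\nu v_j^\nu+\sum_{i\ne j}\iint v_i^\nu(c)^\top K_{ij}^\nu(c,c')\,v_j^\nu(c')\,dc\,dc'\longrightarrow0.$$
Here $\Sigma_j^\nu$ and $K_{ij}^\nu$ are pushforward densities under $t_j^\nu$ and $(t_i^\nu,t_j^\nu)$. The latter maps are submersions near $\operatorname{supp}\chi$ for large $\nu$, because $\bar B\subset R$.

The kernels $K_{ij}^\nu$ converge uniformly. For large $\nu$, they are supported in a fixed compact rectangle in $t_i(B')\times t_j(B')$. On this rectangle, $v_i^\nu\otimes v_j^\nu$ tends weakly to zero. Hence the cross terms tend to zero.

The matrices $\Sigma_j^\nu$ are positive semidefinite. By (7) and uniform convergence, they are uniformly positive definite on $J_j$ for large $\nu$. Therefore $\|v^\nu\|_J\to0$, contradicting Step 2. ∎

### E.4 Proof of Proposition 3.4

By the first assertion of Lemma D.3, there is a ball $B$ with $\bar B\subset\Omega$. Put $I_j=t_j(\bar B)$. If $\gamma\tilde g=g$ on $I$, the nodes of $\gamma\tilde g$ and $g$ agree on $B$. Each hidden node of $\tilde g$ is then an affine function of a hidden node of $g$ on $B$.

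Suppose a hidden node $k$ has a single parent $j$. Let $\phi$ be a smooth diffeomorphism equal to the identity outside a compact set. Replace $g_{jk}$ by $\phi\circ g_{jk}$ and each $g_{km}$ by $g_{km}\circ\phi^{-1}$. The output is unchanged, and node $k$ becomes $\phi(t_k)$. These functions span an infinite-dimensional space on $B$. For some $\phi$, the new node therefore lies outside the span of $1$ and the original nodes, so no $\gamma$ exists.

Otherwise every hidden node has at least two parents, and $\mathrm{fa}(m)\subset\mathrm{pa}(k)$ for some hidden $m$ and some $k$. Add the function $t\mapsto t$, cut off outside $t_m(Q)$, to $g_{mk}$. Subtract $g_{jm}$ from $g_{jk}$ for each $j\in\mathrm{pa}(m)$. By (1), no node changes on $Q$.

Since $R$ meets $B$, an aligning symmetry must fix every node and have $\lambda=1$ and $\tau=0$. It can then change edges only by constants. But $\tilde g_{mk}-g_{mk}$ is nonconstant on $I_m$. ∎

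## F Proofs for the statistical results

### F.1 Proof of Theorem 4.1

**Upper bound.** All nodes of networks in $\mathcal B_M$ take values in one bounded interval. By (5), $g\mapsto F_g$ is Lipschitz in the supremum norms. The usual entropy bound for univariate Hölder balls thus shows that $\mathcal F=\{F_g:g\in\mathcal B_M\}$ has supremum-norm metric entropy $O(\varepsilon^{-1/s})$.

For a uniformly bounded class with this entropy and $s>1/2$, least squares with Gaussian errors satisfies
$$\sup_{F\in\mathcal F}\mathbb E\|\hat F-F\|^2_{L^2(P_X)}=O\big(n^{-2s/(2s+1)}\big) \tag{14}$$
(van de Geer, 2000, Chapter 9; Wainwright, 2019, Chapters 13–14). The norms of $L^2(P_X)$ and $L^2(Q)$ are equivalent.

For each generic $g\in\mathcal B_M$, apply Theorem 3.5 with a window containing $I^{\delta/2}(g)$. Shrink its neighborhood to an open set on which $I^\delta(g^0)\subset I^{\delta/2}(g)$. On this set, (4) and (14) give the upper bound.

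Let $\mathcal S$ be the union of these sets. For any $g\in\mathcal B_M$ and $0<\epsilon<1$, the network $(1-\epsilon)g+\epsilon'W$ lies in $\mathcal B_M$ when $\epsilon'>0$ is small. It is almost surely generic by Proposition 3.2. Hence $\mathcal S$ is dense.

**Lower bound.** Choose $g\in\mathcal U$ with $\|g\|_s<M$, and an edge $e$ leaving an input $i$. Its interval is always $I_i=[\delta,1-\delta]$.

Put $h=n^{-1/(2s+1)}$. Place on the order of $1/h$ disjoint smooth bumps in $I_i$, each of width $h$ and height $\beta h^s$. For a binary vector $\omega$, form $g^\omega$ by adding the selected bumps to $g_e$. These networks lie in $\mathcal U$ when $\beta$ is small and $n$ is large.

The Varshamov–Gilbert bound (Tsybakov, 2009, Chapter 2) gives at least $\exp(c_1/h)$ vectors $\omega$ whose functions $g_e^\omega$ have pairwise $L^2(I_i)$ distances in $[4r,C_1r]$, where $r=c_2\beta h^s$. The pairwise Kullback–Leibler divergences of the data distributions are at most $C_2n\beta^2h^{2s}=C_2\beta^2/h$. None of these constants depends on $\beta$ or $n$.

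Symmetries do not reparametrize inputs. So if $D_\delta(\check g,g^\omega)<r$, then $g_e^\omega$ lies within $r$ of one of the spaces $\operatorname{span}\{1,\check g_{ik}\}$, $k\in\mathrm{ch}(i)$.

For each such space, the projections of the candidates within distance $r$ are $2r$-separated and have diameter at most $C_1r$. The space has dimension at most two. Thus $\check g$ determines a list of at most $L_0$ candidates, where $L_0$ is independent of $\beta$ and $n$. This list contains the truth whenever the loss is below $r$.

Put the uniform prior on the candidates and guess uniformly from the list. Fano's inequality gives
$$\frac{\mathbb P(D_\delta<r)}{L_0}\le\frac{C_2\beta^2/h+\log2}{c_1/h}.$$
For a small fixed $\beta$ and all large $n$, the right side is at most $1/(2L_0)$. The average risk is then at least $r^2/2$, which proves the lower bound. ∎

### F.2 Proof of Corollary 4.2

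Let $G=G_l$. By Theorem 3.3, no earlier architecture computes the output of a generic network on $G$. The earlier architectures give finitely many compact function classes. Hence the networks in $\mathcal S$ whose outputs lie outside these classes form an open dense set containing the generic networks. Fix $g$ in this set.

The entropy bound in F.1 gives a finite bracketing integral for the squared losses. Uniformly over all candidate architectures and their networks, we therefore have
$$\mathcal L_n(\tilde g)-\mathcal L_n(g)=\|F_{\tilde g}-F_g\|^2_{L^2(P_X)}+O_P(n^{-1/2}).$$

Every earlier architecture has a fixed positive excess risk, while the penalties tend to zero. Every later architecture pays an extra penalty of at least $n^{-1/4}$ and gains at most $O_P(n^{-1/2})$. Hence $\mathbb P_g(\hat G=G)\to1$. On this event the selected fit is least squares on $G$, and Theorem 4.1 applies. ∎
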